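# Exploring all $2^p$ regressions: interactions and the normal law on the space of specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fit of a regression as a function of the $p$ indicators that include or exclude each regressor. All bounds hold for a fixed sample and depend on the data only through a measure of collinearity; they involve neither $p$ nor the sample size. The share of variance due to interactions decays rapidly with their order, and main effects control total effects in all moments. When no regressor dominates, the $2^p$ values of the fit follow a normal law, with a nearly optimal error bound. In general they follow a mixture of normals, indexed by the regressors with the largest total sensitivity indices. Corresponding results are given for BIC and for a coefficient of interest.

## 1. Introduction

The dependence of regression results on the choice of controls is a long-standing concern in econometrics. Leamer (1983) proposed to report the range of an estimate over specifications. Sala-i-Martin (1997) looked instead at its distribution, treating separately the cases in which this distribution is normal and is not. Such distributions are now reported routinely, see e.g. Young and Holsteen (2017) and Simonsohn et al. (2020).

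Becker, Paruolo and Saltelli (2014) (hereafter BPS) applied Global Sensitivity Analysis, GSA, to this problem. They regard the inclusion indicators as independent inputs and a measure of fit as the output, and they rank regressors by the total sensitivity index. They prefer it to the first-order index because the indicators interact. On the designs of Hoover and Perez (1999) they find that 128 Monte Carlo (MC) draws are enough for a space of $10^{12}$ models. Their theorem concerns large samples in which true and irrelevant regressors are uncorrelated.

The practice of GSA relies on regularities known in experimental design as effect hierarchy, heredity and sparsity, see Wu and Hamada (2000). High-order interactions are expected to be small, interactions to come with main effects, and few inputs to matter. A general function of $p$ binary inputs has none of these properties, even if it is monotone. Nor need it be close to normal when all its sensitivity indices are small.

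Here we ask: "What can the $2^p$ regressions on one data set look like?" We show that the three regularities are theorems for least squares, and that they come with a central limit theorem. The only assumption is a lower bound on the smallest eigenvalue of the sample correlation matrix. Strong common factors are therefore allowed, and no data generating process (DGP) is postulated.

The main findings are as follows.

- The total indices of the fit have a bounded sum. The variance due to interactions of order $m$ decays as a stretched exponential in $m$, and geometrically if the condition number is bounded.
- The standardized fit is within $C\tau^{1/2-\delta}$ of the normal law, for any $\delta>0$, where $\tau$ is the largest *first-order* index. The exponent $1/2$ cannot be exceeded.
- Whatever the indices, the fit is approximately normal given the indicators at the top of the GSA ranking.
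- The BPS estimator has relative error $O(N^{-1/2})$ in the number $N$ of draws, uniformly in $p$.

These bounds are relative to the variance of the fit across specifications, however small it is. This matters because with many weak regressors that variance tends to zero.

Section 2 defines the problem and reviews the closest earlier work. Section 3 introduces the sensitivity measures, Section 4 states the results, and Section 5 concludes. Proofs are in Appendices A and B.

## 2. Problem definition

### 2.1. Specifications and outputs

Let $y$ be $n\times1$ and $X=(x_1,\dots,x_p)$ be $n\times p$. All variables are de-meaned and have unit length, and $G=X'X$. The data are fixed throughout, so $X$ may contain lags of $y$.

A specification is a vector $\gamma\in\Gamma=\{0,1\}^p$, which we identify with the set $A=\{i:\gamma_i=1\}$. We consider four outputs:

- the coefficient of determination $R^2(A)$;
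- the log-fit $\ell(A)=-\log(1-R^2(A))$;
- the criterion $q(A)=-\ell(A)+c_n|A|$ with $c_n>0$, which is BIC up to a constant when $c_n=\log(n)/n$;
- the least squares coefficient $\hat\beta(A)$ of a further regressor $x_0$, in the regression of $y$ on $x_0$ and $X_A$.

We call $R^2$ and $\ell$ *fits*. Functions whose sensitivity indices appear below are assumed to be non-constant.

### 2.2. Measures of collinearity

Let $\lambda>0$ and $\Lambda$ be the extreme eigenvalues of a sample correlation matrix, and let $\kappa=\Lambda/\lambda$. The matrix is that of $X$ for $R^2$, of $(y,X)$ for $\ell$ and $q$, and of $(x_0,X)$ for $\hat\beta$. The results for $R^2$ and $\hat\beta$ are thus uniform in $y$.

The letters $C$ and $c$ denote positive constants that depend only on $\lambda$ and on any subscripts. They may change from line to line. Similarly, $\omega$ denotes a function of the form
$$\omega(x)=C\exp\big(-c\sqrt{\log(1/x)}\big),\qquad 0<x\le1,$$
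with $\omega(0)=0$ and $\omega(x)=C$ for $x>1$. Every statement involving $\omega$ also holds with $\omega(x)=Cx^c$, if the constants may depend on $\kappa$.

### 2.3. Benchmark

The closest earlier work concerns random electric networks. Rossignol (2016) shows that the variance decomposition of an effective resistance is concentrated on low orders, uniformly over networks with resistances in a fixed interval. The proof of Theorem 1(i) follows his idea of comparing second differences with first differences. He also proves a central limit theorem on the discrete torus, using a homogeneity property of the graph. Biskup et al. (2014) and Gloria and Nolen (2016) give other central limit theorems on lattices.

By Woodbury's formula, the effective resistance of a finite network with conductances in $\{1,\kappa\}$ is a constant minus a function of the form (A.1) below, with condition number at most $\kappa$. Theorems 1–3 therefore hold on every such network, when the two values are assigned by fair coins. As far as we know, geometric decay and normality without geometric assumptions are new in that case too. The regression results also dispense with an upper eigenvalue bound.

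## 3. GSA approach

### 3.1. Sensitivity measures

As in BPS, $\mathbb E$ and $\mathbb V$ refer to the uniform distribution on $\Gamma$. For an output $f$, write $V=\mathbb V(f)$ and $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. Let
$$D_if(A)=f(A\cup i)-f(A\setminus i),\qquad D_S=\prod_{i\in S}D_i .$$
The first-order and total indices, see Sobol' (1993) and Homma and Saltelli (1996), are
$$S_i=\frac{(\mathbb ED_if)^2}{4V},\qquad S_{Ti}=\frac{\sigma^2_{Ti}}V,\qquad\sigma_{Ti}^2=\tfrac14\mathbb E(D_if)^2 .$$

Expand $f=\sum_S\hat f(S)\prod_{i\in S}(2\gamma_i-1)$. The variance due to terms of order $m\ge1$ is $V_m=\sum_{|S|=m}\hat f(S)^2$. Parseval's identity gives
$$M_k:=\sum_m\binom mkV_m=4^{-k}\sum_{|S|=k}\mathbb E(D_Sf)^2 .\tag{1}$$
In particular $\sum_iS_{Ti}=M_1/V$ is the mean order of interaction, see Liu and Owen (2006). One always has $\sum_iS_i\le1\le\sum_iS_{Ti}$ and
$$\mathbb E\,\mathbb V(f\mid\gamma_J)\le\sum_{i\notin J}\sigma^2_{Ti}.\tag{2}$$

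### 3.2. Monte Carlo estimation

The BPS estimator uses independent uniform draws $A_1,\dots,A_N$ and equals
$$\hat\sigma^2_{Ti}=\frac1{4N}\sum_{l=1}^N\big(D_if(A_l)\big)^2 .$$
These numbers determine the estimated ranking.

### 3.3. Distance from normality

The Wasserstein distance between two laws is the largest difference in the expectation of a 1-Lipschitz function. Let $W(f)$ be this distance between the law of $f$ and the normal law with the same mean and variance. Then $W(f)/\sqrt V$ is the distance of the standardized output from $N(0,1)$.

For a set $J$ of regressors, let $W_J(f)$ be the same distance computed conditionally on $\gamma_J$, and then averaged over $\gamma_J$. The law of $f$ is within $W_J(f)$ of a mixture of $2^{|J|}$ normals.

## 4. Results

### 4.1. Order of interactions

**Theorem 1 (Hierarchy).** *Let $f$ be a fit.*

*(i) One has $\sum_iS_{Ti}\le C$. For $f=R^2$ one can take $C=1+16(1-\lambda)/\lambda^3$.*

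*(ii) For all $m\geq1$, $\sum_{j\ge m}V_j\le Ce^{-\sqrt{\lambda m}}\,V$.*

*(iii) For all $m\geq 1$, $\sum_{j\ge m}V_j\le C_{\kappa,\theta}\,\theta^m\,V$ whenever*
$$\theta_\kappa:=\frac{(\kappa-1)^2}{(\kappa-1)^2+8\kappa}<\theta<1 .$$

The proof shows that interactions of consecutive orders are linked by the matrix in the omitted-variable bias formula.

### 4.2. Main effects

**Theorem 2 (Heredity).** *Let $f$ be a fit. For every $r\ge2$,*
$$\sum_i\mathbb E(D_if)^r\le C_r\sum_i(\mathbb ED_if)^r .\tag{3}$$
*Consequently $\sum_iS_{Ti}^a\le C_a\sum_iS_i^a$ for all $a\ge1$, $\sum_iS_i\ge c$, and*
$$\mathbb E\sum_i(\hat\sigma^2_{Ti}-\sigma^2_{Ti})^2\le\frac CN\sum_i\sigma^4_{Ti}.\tag{4}$$
*Moreover, $\sum_{i\in J}S_{Ti}\le\omega\big(\sum_{i\in J}S_i\big)$ for every set $J$.*

Inequality (3) reverses Jensen's inequality. It says that the increments of the fit cannot be driven by rare specifications, which is why MC exploration succeeds. The last statement says that no group of regressors acts through interactions alone.

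### 4.3. Distribution across specifications

**Theorem 3 (Normal law).** *Let $f$ be a fit and $\tau=\max_iS_i$. For every $\delta>0$,*
$$W(f)/\sqrt V\le C_\delta\,\tau^{1/2-\delta}.$$

**Theorem 4 (Sparsity and normal mixtures).** *Let $f$ be a fit. Then $\max_iS_i\ge cV$. If $J$ consists of the $k\geq1$ regressors with the largest total indices, then*
$$\mathbb E\,\mathbb V(f\mid\gamma_J)\le\omega(1/k),\qquad W_J(f)\le\omega(1/k)\sqrt V .$$

Thus the number of regressors needed to reach a given accuracy does not depend on $p$. They account for all variation of order one. The others may still carry most of $V$ when $V$ is small, but they contribute only approximately normal noise.

### 4.4. BIC and coefficients

The outputs $q$ and $\hat\beta$ are differences of monotone functions, and the two parts may cancel. We therefore measure them against a reference variance $V_*$. Fix $1\le k\le p$.

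- For $q$, let $V_*=\mathbb V(\ell)+pc_n^2/4$, the sum of the variances of its two terms. Let $\tau$ be the largest first-order index of $\ell$. Let $J$ be the top $k$ regressors in the BPS ranking, which uses the total indices of $q$.
- For $\hat\beta$, let $R^2(A)$ refer to the regression that includes $x_0$, and let $\mathrm{VIF}(A)$ be the variance inflation factor of $x_0$ in it. Put $V_*=\{\mathbb V(R^2)\,\mathbb V(\mathrm{VIF})\}^{1/2}$. Let $\tau$ be the largest first-order index of these two functions, and $J$ the union of their top $k$ regressors by total index.

**Theorem 5 (BIC and coefficients).** *Let $f$ be $q$ or $\hat\beta$. Parts (ii) and (iii) of Theorem 1 hold with $V_*$ in place of $V$, and*
$$\frac{W(f)}{\sqrt V}\le C_\delta\Big(\frac{V_*}V\Big)^{3/2}\tau^{1/2-\delta},\qquad W_J(f)\le\omega(1/k)\sqrt{V_*}.$$
*In addition, $\mathbb E\,\mathbb V(\hat\beta\mid\gamma_J)\le\omega(1/k)$. For $q$, (4) holds with $\sigma_{Ti}^4+c_n^4$ in place of $\sigma_{Ti}^4$ on the right.*

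In particular, a coefficient is approximately normal across specifications if no control dominates the fit or the VIF, and $V$ is comparable to $V_*$.

### 4.5. Sharpness

*The rate in Theorem 3.* With orthogonal regressors equally correlated with $y$, $R^2$ is proportional to a binomial variable and $\tau=1/p$. Its standardized values lie on a lattice of span $2/\sqrt p$. Hence $W/\sqrt V$ is at least of order $\tau^{1/2}$.

*Dependence on $\lambda$.* Take orthonormal vectors $g_b,z_{bj}$, for $b\le2^h$ and $j\le h$. Set $x_{bj}=\sqrt{1-\lambda}\,g_b+\sqrt\lambda\,z_{bj}$ and $y=2^{-h/2}\sum_bg_b$. If $N_b$ regressors of block $b$ are included, then
$$R^2=2^{-h}\sum_b\frac{(1-\lambda)N_b}{(1-\lambda)N_b+\lambda}\ \longrightarrow\ 1-2^{-h}\#\{b:N_b=0\}\qquad(\lambda\to0).$$
In the limit $\sum S_{Ti}>h/2$, $\sum S_i=h/(2^h-1)$ and $\max S_{Ti}\le2^{-h}$. The count is asymptotically Poisson with mean one as $h\to\infty$. So none of Theorems 1–3 holds with absolute constants.

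*Geometric decay.* Let neighbouring regressors have correlation $-\varepsilon$, with $0<\varepsilon\le1/4$, and let all other pairs be uncorrelated. Then $\kappa\le(1+2\varepsilon)/(1-2\varepsilon)$ and $\theta_\kappa\le3\varepsilon^2$. Take $X'y$ proportional to $u=e_1+e_p$, where $e_i$ is the $i$-th unit vector. Then $R^2$ is proportional to $u_A'G_{AA}^{-1}u_A\in[0,4]$.

The Neumann series of this function has non-negative terms, and the coefficient of $\gamma_1\cdots\gamma_p$ is at least $2\varepsilon^{p-1}$. Hence $V_p/V\ge\frac14(\varepsilon^2/4)^{p-1}$. Faster than geometric decay is impossible, and here $\theta_\kappa$ is optimal up to a factor of 12.

*The reference variance.* In the list $x_0,x_1,\dots,x_p,y$, let neighbours have correlation $\varepsilon$ and other pairs none. Then $\hat\beta$ vanishes in every specification except the full one, so its total indices sum to more than $p/2$. Theorem 1 therefore fails for $\hat\beta$ on its own scale, even with $\kappa$ close to 1.

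## 5. Conclusions

Under a single eigenvalue condition, the space of specifications has a simple description. A bounded number of regressors, identified by the total sensitivity index, generates the large differences between models. The remaining ones add approximately normal noise, and interactions of high order are negligible. The last example shows that the fit obeys these laws on its own scale while a coefficient need not. This supports the choice in BPS of a measure of fit as the output.

The constants are not optimized, and the one in (3) is exponential in a power of $1/\lambda$. They show that $N$ need not grow with $p$, but they do not certify a particular value of $N$. The results concern equally weighted specifications. They do not describe extreme bounds or likelihood-weighted averages, nor do they imply that the ranking recovers a DGP. We do not know the best rate in Theorem 1(iii), or whether decay is geometric under a bound on $\lambda$ alone.

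## References

Becker, W., P. Paruolo, and A. Saltelli (2014). Exploring Hoover and Perez's experimental designs using global sensitivity analysis. arXiv:1401.5617.

Biskup, M., M. Salvi, and T. Wolff (2014). A central limit theorem for the effective conductance: linear boundary data and small ellipticity contrasts. *Comm. Math. Phys.* 328.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Chen, L., L. Goldstein, and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.

Duerinckx, M. and A. Gloria (2016). Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius–Mossotti formulas. *Arch. Ration. Mech. Anal.* 220.

Falik, D. and A. Samorodnitsky (2007). Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.* 16.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

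Gloria, A. and J. Nolen (2016). A quantitative central limit theorem for the effective conductance on the discrete torus. *Comm. Pure Appl. Math.* 69.

Homma, T. and A. Saltelli (1996). Importance measures in global sensitivity analysis of nonlinear models. *Reliab. Eng. Syst. Saf.* 52.

Hoover, K. and S. Perez (1999). Data mining reconsidered. *Econometrics J.* 2.

Leamer, E. (1983). Let's take the con out of econometrics. *Amer. Econ. Rev.* 73.

Liu, R. and A. Owen (2006). Estimating mean dimensionality of analysis of variance decompositions. *J. Amer. Statist. Assoc.* 101.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rossignol, R. (2016). Noise-stability and central limit theorems for effective resistance of random electric networks. *Ann. Probab.* 44.

Sala-i-Martin, X. (1997). I just ran two million regressions. *Amer. Econ. Rev.* 87.

Simonsohn, U., J. Simmons, and L. Nelson (2020). Specification curve analysis. *Nature Hum. Behav.* 4.

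Sobol', I. (1993). Sensitivity estimates for nonlinear mathematical models. *Math. Model. Comput. Exp.* 1.

Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3.

Wu, C. F. J. and M. Hamada (2000). *Experiments: Planning, Analysis, and Parameter Design Optimization*. Wiley.

Young, C. and K. Holsteen (2017). Model uncertainty and robustness. *Sociol. Methods Res.* 46.

## Appendix A: Properties of interactions

Lemma 6 reduces all outputs to quadratic forms. Lemma 7 describes their first and second differences, and Lemma 8 bounds differences of any order. Theorems 1 and 2 follow.

Call a symmetric matrix $\Sigma$ *admissible* if its eigenvalues lie in $[\lambda,\Lambda]$ and its diagonal entries are at most 1. For such a matrix define
$$Q_{u,v}(A)=u_A'\Sigma_{AA}^{-1}v_A,\qquad Q=Q_u=Q_{u,u}.\tag{A.1}$$
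Unsubscripted norms of vectors and matrices are Euclidean and operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

We use three standard facts. First, if $Z$ does not depend on $\gamma_S$, then
$$\mathbb EZ=2^{|S|}\,\mathbb E[Z\,1(S\subseteq A)].\tag{A.2}$$
This allows us to work with included regressors only, and is the reason why $\Lambda$ is mostly not needed. The other two are the Bonami and logarithmic Sobolev inequalities, see O'Donnell (2014, Chapters 9–10):
$$\|\varphi\|_4\le3^{k/2}\|\varphi\|_2\ \text{ if }\deg\varphi\le k,\qquad \mathbb E\Big[\varphi^2\log\frac{\varphi^2}{\mathbb E\varphi^2}\Big]\le\tfrac12\sum_j\mathbb E(D_j\varphi)^2\ \text{ for all }\varphi.\tag{A.3}$$

**Lemma 6 (Outputs as quadratic forms).**

*(a) $R^2$ has the form $Q$.*

*(b) $\ell=\int_0^1Q^{(z)}dz$, where each $Q^{(z)}$ has the form $Q$ and is a $\lambda^{-1}$-Lipschitz function of $\ell$. Also $D_iR^2\le D_i\ell\le\lambda^{-1}D_iR^2$.*

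*(c) $\hat\beta=x_0'y-Q_{u,v}$, where $Q_u=\mathrm{VIF}-1\le1/\lambda$ and $Q_v=R^2-(x_0'y)^2$.*

*Proof.* For (a), take $\Sigma=G$ and $u=X'y$.

For (b), take the same $u$ and $\Sigma=G-zuu'$. This matrix lies between a Schur complement and a principal submatrix of the correlation matrix of $(y,X)$, so it is admissible. The Sherman–Morrison formula gives $Q^{(z)}=R^2/(1-zR^2)$, which integrates to $\ell$. Since $1-R^2\ge\lambda$,
$$\frac{dQ^{(z)}}{d\ell}=\frac{1-R^2}{(1-zR^2)^2}\le\frac1\lambda,\qquad1\le \frac{d\ell}{dR^2}\le\frac1\lambda .$$

For (c), take $u=X'x_0$, $v=X'y-(x_0'y)u$ and the Schur complement $\Sigma=G-uu'$. The coefficients of the controls are $\Sigma_{AA}^{-1}v_A$, which gives the formulae for $\hat\beta$ and $Q_v$. Sherman–Morrison gives the one for $Q_u$, and $\mathrm{VIF}\le1/\lambda$. ∎

Now fix $A$. Put $\Theta=\Sigma_{AA}^{-1}$ and $b=\Theta u_A$. For $U\subseteq A$ and $B=A\setminus U$, partitioned inversion gives
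$$Q(A)-Q(B)=b_U'\Theta_{UU}^{-1}b_U,\qquad\Theta_{UU}^{-1}\preceq\Sigma_{UU},\qquad\Theta_{BU}\Theta_{UU}^{-1}=-\Sigma_{BB}^{-1}\Sigma_{BU}.\tag{A.4}$$
Note that $1\le\Theta_{ii}\le1/\lambda$. Define $t_i=b_i/\sqrt{\Theta_{ii}}$ and $\rho_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$.

**Lemma 7 (First and second differences).** *Write $d_i=D_iQ(A)$. For distinct $i,j\in A$,*
$$d_i=t_i^2\ge\lambda b_i^2,\qquad D_iQ(A\setminus j)\le\frac2\lambda(d_i+d_j),\qquad|D_iD_jQ|\le\frac2\lambda|\rho_{ij}|(d_i+d_j).$$
*Moreover $\sum_{j\in A}\rho_{ij}^2\le1/\lambda$ and $\sum_{i\in A}d_i\le Q(A)/\lambda$. For $I\subseteq A$, the matrix $(D_iD_jQ(A))_{i,j\in I}$, whose diagonal is zero, has norm at most $6\lambda^{-2}\max_{i\in I}d_i$.*

*Proof.* Apply (A.4) to sets of size one and two. This gives $d_i=t_i^2$ and
$$D_iQ(A\setminus j)=\frac{(t_i-\rho_{ij}t_j)^2}{1-\rho_{ij}^2},\qquad D_iD_jQ=\frac{2\rho_{ij}t_it_j-\rho_{ij}^2(t_i^2+t_j^2)}{1-\rho_{ij}^2}.$$
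With $U=\{i,j\}$ one has $(1-\rho_{ij}^2)^{-1}=\Theta_{ii}(\Theta_{UU}^{-1})_{ii}\le1/\lambda$. The displayed bounds follow.

The matrix $\rho$ is positive definite with unit diagonal, and $\|\rho\|\le\|\Theta\|\le1/\lambda$. Hence $\sum_j\rho_{ij}^2\le1/\lambda$, and the off-diagonal part of $\rho$ has norm at most $1/\lambda$. Also $\sum_id_i\le\|b\|^2\le Q(A)/\lambda$.

Finally, for $i\ne j$,
$$D_iD_jQ=2\rho_{ij}t_it_j+\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\big(2\rho_{ij}t_it_j-t_i^2-t_j^2\big).$$
On $I$, the first term defines a matrix of norm at most $2\lambda^{-1}\max_Id_i$. The second defines a symmetric matrix with absolute row sums at most $4\lambda^{-2}\max_Id_i$. ∎

The next lemma is the main step towards Theorem 1. Recursions for alternating sums of this type are used in homogenization by Duerinckx and Gloria (2016).

**Lemma 8 (Omitted-variable recursion).** *Let*
$$\nu_k=\min\Big\{\frac{k(1-\lambda)}\lambda,\ \frac{(\kappa-1)^2}{4\kappa}\Big\}.$$
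*For every $A$ and $k\ge1$,*
$$\sum_{S\subseteq A,\,|S|=k}(D_SQ(A))^2\le\lambda^{-2}k^4\,\nu_1\cdots\nu_{k-1}\sum_{i\in A}(D_iQ(A))^2 .$$

*Proof.* We first bound the matrix $\Pi=\Sigma_{BB}^{-1}\Sigma_{BS}$, where $|S|=k$ and $B=A\setminus S$. Each diagonal entry of $\Pi'\Sigma_{BB}\Pi$ is at most $1-\lambda$, because Schur complements of $\Sigma$ dominate $\lambda I$. Hence $\|\Pi\|^2\le k(1-\lambda)/\lambda$.

Next, $\Sigma_{AA}^2\preceq(\lambda+\Lambda)\Sigma_{AA}-\lambda\Lambda I$. Take the $BB$ block and multiply on both sides by $\Sigma_{BB}^{-1}$. This gives
$$I+\Pi\Pi'\preceq(\lambda+\Lambda)\Sigma_{BB}^{-1}-\lambda\Lambda\Sigma_{BB}^{-2}\preceq\frac{(\lambda+\Lambda)^2}{4\lambda\Lambda}I .$$
Thus $\|\Pi\|^2\le\nu_k$.

Let $P(U)$ be $\Theta_{UU}^{-1}$, padded with zeros to an $A\times A$ matrix. Define
$$K_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}P(U).$$
This matrix is symmetric and supported on $S\times S$. By (A.4), $|D_SQ(A)|=|b'K_Sb|$.

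For $j\in U$, row $j$ of $\Theta P(U)$ equals $e_j'$. If $|S|\ge2$ and $j\in S$, the terms with $U\ni j$ therefore cancel in row $j$ of $\Theta K_S$, leaving
$$e_j'\Theta K_S=-e_j'\Theta K_{S\setminus j}.\tag{A.5}$$

Fix $l\in A$, and let $w_S$ be the restriction of $\Theta K_Se_l$ to $S$. Then $K_Se_l$ equals $\Theta_{SS}^{-1}w_S$ on $S$ and vanishes elsewhere. By (A.4) and (A.5), for non-empty $S$,
$$\big(w_{S\cup j}(j)\big)_{j\in B}=-\Theta_{BS}\Theta_{SS}^{-1}w_S=\Pi w_S .$$
Every coordinate of every $w_{S'}$ with $|S'|=k+1$ appears exactly once on the left, as $S$ ranges over sets of size $k$. Hence
$$\sum_{|S|=k+1}\|w_S\|^2\le\nu_k\sum_{|S|=k}\|w_S\|^2 .$$
For sets of size one the sum equals 1. Also $\|\Theta_{SS}^{-1}\|\le\operatorname{tr}\Sigma_{SS}\le k$. It follows that
$$\sum_{|S|=k}\|K_Se_l\|^2\le k^2\nu_1\cdots\nu_{k-1}.$$

The form $b'K_Sb$ has at most $k^2$ non-zero terms. By Cauchy–Schwarz, symmetry and $2b_i^2b_l^2\le b_i^4+b_l^4$,
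$$(b'K_Sb)^2\le k^2\sum_{i,l}b_i^2b_l^2(K_S)_{il}^2\le k^2\sum_lb_l^4\|K_Se_l\|^2 .$$
Sum over $S$ and use $b_l^2\le d_l/\lambda$. ∎

**Proof of Theorem 1.** Consider first $f=Q$. Take expectations in Lemma 8, using (A.2) and (1):
$$M_k\le\lambda^{-2}k^4\,2^{1-k}\nu_1\cdots\nu_{k-1}\,M_1.\tag{A.6}$$
By Cauchy–Schwarz, $M_1^2\le V\sum_mm^2V_m=V(M_1+2M_2)$. Thus $M_1/V\le1+16\nu_1/\lambda^2$, which proves (i).

For $k\le m$, (A.6) and $\binom mk\ge(m/k)^k$ give
$$\sum_{j\ge m}V_j\le\binom mk^{-1}M_k\le Ck^4\Big(\frac{k^2}{2\lambda m}\Big)^kV .$$
Take $k=\lfloor\sqrt{\lambda m}/2\rfloor$; if this is zero, (ii) is trivial. The right side is at most $Ck^48^{-k}V\le Ce^{-2k}V$, which proves (ii).

Put $x=1/\theta-1$. The condition $\theta>\theta_\kappa$ is equivalent to $x(\kappa-1)^2/(8\kappa)<1$. So (A.6) gives
$$\sum_m\theta^{-m}V_m=V+\sum_{k\ge1}x^kM_k\le C_{\kappa,\theta}V,$$
which proves (iii).

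For $\ell$, project the integral in Lemma 6(b) onto terms of order at least $m$. Minkowski's inequality and $\mathbb V(Q^{(z)})\le\lambda^{-2}\mathbb V(\ell)$ give (ii) and (iii). Summing (ii) over $m$ gives (i). ∎

We shall also use truncation at low order, as in Friedgut (1998). Let $f$ be a positive multiple of $Q$ or $\ell$, with $V\le1$. Write $d_i=D_if=d_i^-+d_i^+$, where $d_i^-$ comes from the terms of $f$ of order at most $k$. The two parts are orthogonal. By (A.3) and Theorem 1,
$$\|d_i^-\|_4\le3^{k/2}\|d_i\|_2,\qquad T_k:=\sum_i\|d_i^+\|_2^2=4\sum_{m>k}mV_m\le Ce^{-c\sqrt k}.\tag{A.7}$$
With constants depending on $\kappa$, the last bound is $Ce^{-ck}$. Choosing $k$ as a small multiple of $\log(1/x)$ gives, for $0\le x\le C$ and either form of $\omega$,
$$\inf_k\big(9^kx^{1/4}+T_k^{1/2}\big)\le\omega(x).\tag{A.8}$$

**Proof of Theorem 2.** By Lemma 6(b) it suffices to prove (3) for $Q$. Put $\varphi_i=d_i^{r/2}$. Lemma 7 and the mean value theorem give, for distinct $i,j\in A$,
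$$(D_j\varphi_i)^2\le C_r\,\rho_{ij}^2(d_i^r+d_j^r).$$
Sum over $i,j\in A$, use $\sum_j\rho_{ij}^2\le1/\lambda$, and apply (A.2). With $m_i=\mathbb Ed_i^r$, this gives
$$\sum_{i,j}\mathbb E(D_j\varphi_i)^2\le C_r\sum_im_i .$$

We now use the entropy argument of Falik and Samorodnitsky (2007). Discard indices with $m_i=0$. Let $\mathbb E_i$ be expectation under the density $d_i^r/m_i$, and put $\eta_i=\mathbb E_i\log(d_i^r/m_i)$. By (A.3), $\sum_im_i\eta_i\le C_r\sum_im_i$. Jensen's inequality gives
$$\mathbb Ed_i=m_i^{1/r}\,\mathbb E_i\big[(d_i^r/m_i)^{1/r-1}\big]\ge m_i^{1/r}e^{-(1-1/r)\eta_i}.$$
A second application gives
$$\sum_i(\mathbb Ed_i)^r\ge\sum_im_ie^{-(r-1)\eta_i}\ge e^{-(r-1)C_r}\sum_im_i,$$
which is (3).

Taking $r=2a$ yields $\sum S_{Ti}^a\le C_a\sum S_i^a$, and $a=1$ yields $\sum S_i\ge c$. The estimator $\hat\sigma^2_{Ti}$ is unbiased with variance at most $\mathbb Ed_i^4/(16N)$. Since $(\mathbb Ed_i)^4\le16\sigma^4_{Ti}$, taking $r=4$ yields (4).

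For the last statement, scale so that $V=1$. Hölder's inequality and (A.7) give
$$\|d_i\|_2^2=\mathbb E[d_id_i^-]+\|d_i^+\|_2^2\le3^{k/2}\|d_i\|_1^{1/2}\|d_i\|_2^{3/2}+\|d_i^+\|_2^2 .$$
Because $d_i\ge0$, $\|d_i\|_1^2=4S_i$. Summing over $J$, with Hölder's inequality and Theorem 1(i), gives
$$\sum_{i\in J}S_{Ti}\le C3^{k/2}\Big(\sum_{i\in J}S_i\Big)^{1/4}+T_k .$$
Now apply (A.8). ∎

## Appendix B: Normal approximation

Lemma 9 is a one-sided form of the $L^1$ Poincaré inequality of Talagrand (1993). Lemma 10 uses it to obtain a second-order Poincaré inequality, in the sense of Chatterjee (2009), that involves included regressors only. Lemma 11 bounds third moments outside a set $J$.

Let $\xi_1,\dots,\xi_p$ be independent variables with finitely many values. Write $\mathbb V_j$ and $\mathrm{Cov}_j$ for variance and covariance with respect to $\xi_j$ alone. Let $Z^{j,s}$ be the expectation of $Z$ after each coordinate other than $j$ is independently redrawn with probability $1-s$. Then
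$$\mathrm{Cov}(Y,Z)=\int_0^1\sum_j\mathbb E\,\mathrm{Cov}_j(Y,Z^{j,s})\,ds.\tag{B.1}$$
Indeed, in terms of the ANOVA components $Y_S,Z_S$, the integrand is $\sum_{S\neq\emptyset}|S|s^{|S|-1}\mathbb E[Y_SZ_S]$.

**Lemma 9 (One-sided Poincaré inequality).** *Suppose each $\xi_j$ has a distinguished value of probability at least $1/4$. Let $I$ be the set of coordinates that take this value. Then*
$$\mathbb E|Y-\mathbb EY|\le8\,\mathbb E\Big(\sum_{j\in I}\mathbb V_jY\Big)^{1/2}.$$

*Proof.* Take $Z=\operatorname{sign}(Y-\mathbb EY)$. Fix $\xi$, and obtain $\xi'$ by redrawing each coordinate with probability $1-s$. The variances of the main effects of $Z(\xi')$ sum to at most 1. The $j$-th main effect is $Z^{j,s}$ as a function of coordinate $j$, and the law of $\xi_j'$ dominates $1-s$ times that of $\xi_j$. Hence, at every $\xi$,
$$(1-s)\sum_j\mathbb V_jZ^{j,s}\le1 .$$
Neither $\mathbb V_jY$ nor $\mathbb V_jZ^{j,s}$ depends on $\xi_j$. The integrand in (B.1) is therefore at most
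$$4\,\mathbb E\sum_{j\in I}(\mathbb V_jY)^{1/2}(\mathbb V_jZ^{j,s})^{1/2}\le\frac4{\sqrt{1-s}}\,\mathbb E\Big(\sum_{j\in I}\mathbb V_jY\Big)^{1/2}.$$
Integrate over $s$. ∎

**Lemma 10 (Distance from the normal law).** *Let $f$ be any function on $\Gamma$ with variance $\sigma^2>0$. Put*
$$g(A)=(D_if(A))_{i\in A},\qquad H(A)=(D_iD_jf(A))_{i,j\in A}.$$
*Let $h(A)=\max\{\max_i|g_i(A)|,\|H(A)\|\}$ and $K^2=\mathbb E(\|g\|^2+\|H\|_F^2)=2M_1+8M_2$. Then*
$$W(f)\le\frac{32K\|h\|_2}\sigma+\frac1{\sigma^2}\sum_i\mathbb E|D_if|^3 .$$

*Proof.* Assume $\mathbb Ef=0$. By Stein's method, see Chen et al. (2011, Lemma 2.4),
$$W(f)\le\sigma^{-1}\sup_\phi\big|\mathbb E[f\phi(f)]-\sigma^2\mathbb E\phi'(f)\big|,$$
where the supremum is over $\phi$ with $|\phi'|\le1$ and $|\phi''|\le2/\sigma$.

Obtain $\tilde A$ from $A$ by redrawing each indicator with probability $1-s$. A tilde indicates evaluation at $\tilde A$. Let $I=A\cap\tilde A$, which contains each $i$ with probability $(1+s)/4$. Since $D_i$ of a function does not depend on coordinate $i$, (B.1) gives
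$$\mathbb E[f\phi(f)]=\int_0^1\mathbb E\Big[\sum_{i\in I}D_i(\phi\circ f)(A)\,\tilde g_i\Big]\frac{ds}{1+s}.$$
Put $Y=\sum_{i\in I}g_i\tilde g_i$. The same identity with $\phi(x)=x$ shows that $\sigma^2=\int_0^1\mathbb EY\,ds/(1+s)$.

For $i\in A$, Taylor's theorem gives $|D_i(\phi\circ f)(A)-\phi'(f(A))g_i|\le g_i^2/\sigma$. By Hölder's inequality, $\mathbb E\sum_{i\in I}g_i^2|\tilde g_i|\le\sum_i\mathbb E|D_if|^3$. Hence
$$W(f)\le\sigma^{-1}\sup_s\mathbb E|Y-\mathbb EY|+\sigma^{-2}\sum_i\mathbb E|D_if|^3 .$$

Apply Lemma 9 with $\xi_j=(\gamma_j,\tilde\gamma_j)$ and distinguished value $(1,1)$. For $j\in I$, removing $j$ from $A$, from $\tilde A$, or from both changes $Y$ by at most
$$|g_j\tilde g_j|+\Big|\sum_{i\in I}H_{ij}\tilde g_i\Big|+\Big|\sum_{i\in I}\tilde H_{ij}g_i\Big|+\Big|\sum_{i\in I}H_{ij}\tilde H_{ij}\Big| .$$
This quantity bounds $(\mathbb V_jY)^{1/2}$. Its Euclidean norm over $j\in I$ is at most
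$$2h\|\tilde g\|+\tilde h\|g\|+h\|\tilde H\|_F,$$
whose expectation is at most $4K\|h\|_2$. ∎

Lemma 10 also has a conditional form. Let $h_J$ be defined like $h$, using only indices in $A\setminus J$, and fix $\eta>0$. Given $\gamma_J$, use the trivial bound $W\le2\eta$ if the conditional standard deviation is below $\eta$, and Lemma 10 otherwise. Averaging with Cauchy–Schwarz gives
$$W_J(f)\le2\eta+\frac{32K\|h_J\|_2}\eta+\frac1{\eta^2}\sum_{i\notin J}\mathbb E|D_if|^3 .\tag{B.2}$$

**Lemma 11 (Third moments outside $J$).** *Let $f$ be a positive multiple of $Q$ or $\ell$, with $V\le1$. If $\sigma^2_{Ti}\le x$ for all $i\notin J$, then $\sum_{i\notin J}\mathbb Ed_i^3\le\omega(x)$.*

*Proof.* We may assume $x\le1$. Write $d_i^3=d_i^2d_i^-+d_i^2d_i^+$, and use $d_i^2|d_i^-|\le\frac23d_i^3+\frac13|d_i^-|^3$. This gives
$$\mathbb Ed_i^3\le\|d_i^-\|_3^3+3\|d_i\|_4^2\|d_i^+\|_2 .$$
By (3), $\sum_i\|d_i\|_4^4\le C$. By (A.7) and Theorem 1(i), the sum over $i\notin J$ is thus at most $C(3^{3k/2}x^{1/2}+T_k^{1/2})$. Apply (A.8). ∎

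**Proof of Theorems 3, 4 and 5.** For a fit, set $V_*=V$. In Steps 1–3 the output is scaled so that $V_*=1$.

*Step 1: reference functions.* We attach to $f$ one or two reference functions. Each is a positive multiple of some $Q$ or of $\ell$, and has variance at most 1.

- For a fit, take $f$ itself.
- For $q$, take the scaled log-fit and the scaled penalty. The penalty has the form $Q$ with $\Sigma$ the identity.
- For $\hat\beta$, take $Q_u$ and $Q_v$ from Lemma 6(c), rescaling $u$ and $v$ separately so that both variances equal 1.

Let $a_i$ be the sum of the increments $D_i$ of the reference functions. We claim that
$$|D_if|\le a_i,\qquad h_J\le C\max_{i\notin J}a_i\ \text{ for all }J,\qquad K\le C,\tag{B.3}$$
and that Theorem 1(ii) and (iii) hold with 1 in place of $V$.

For fits this follows from Lemmas 6 and 7 and Theorem 1. For $q$ it follows because the penalty is additive. For $\hat\beta$, use $2Q_{u,v}=Q_{u+v}-Q_u-Q_v$. Since $t_i$ is linear in $u$, one has $|D_iQ_{u,v}|\le a_i$ and $D_iQ_{u+v}\le2a_i$. In particular $\mathbb V(Q_{u+v})\le C$ by (2). Apply Lemma 7 and Theorem 1 to each of the three terms.

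*Step 2: the normal law.* Every first-order index of a reference function is at most $C\tau$. For the penalty this holds because its indices equal $1/p$, while $\tau\ge c/p$ by Theorem 2. Hence (3) and $\sum_iS_i\le1$ give
$$\sum_i\mathbb Ea_i^r\le C_r\,\tau^{r/2-1}.$$
By (B.3), $\|h\|_2\le C_r\tau^{1/2-1/r}$ and $\sum_i\mathbb E|D_if|^3\le C\tau^{1/2}$. Since $V\le C$, Lemma 10 yields
$$W(f)/\sqrt V\le C_r\,V^{-3/2}\tau^{1/2-1/r}.$$
Take $r=\max(2,1/\delta)$.

*Step 3: mixtures.* Every reference function has $\sigma^2_{Ti}\le C/k$ for $i\notin J$. For fits and for $\hat\beta$ this follows from Theorem 1(i). For $q$, the scaled penalty has $\sigma^2_{Ti}\le1/p\le1/k$, and $q$ has $\sigma^2_{Ti}\le C/k$ outside $J$ because $K\le C$. The triangle inequality then gives the bound for the log-fit.

Lemma 11 now shows that $L:=\sum_{i\notin J}\mathbb Ea_i^3\le\omega(1/k)$. By (B.3), $\|h_J\|_2\le CL^{1/3}$. If $L=0$ there is nothing to prove. Otherwise take $\eta=L^{1/6}$ in (B.2), which gives $W_J(f)\le\omega(1/k)$.

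*Step 4: sparsity.* Return to the original scale. Each of $R^2$, $\ell$ and VIF is bounded by $C$. Each also satisfies $\sum_i\mathbb Ed_i\le C$, by Lemmas 6 and 7 and (A.2). By (2) and (3),
$$V\le C\sum_i(\mathbb Ed_i)^2\le C\max_i\mathbb Ed_i\le C\big(V\max_iS_i\big)^{1/2},$$
so that $\max_iS_i\ge cV$. By Cauchy–Schwarz and Step 3,
$$\sum_{i\notin J}\mathbb Ed_i^2\le\Big(\sum_i\mathbb Ed_i\Big)^{1/2}\Big(\sum_{i\notin J}\mathbb Ed_i^3\Big)^{1/2}\le\omega(1/k).$$
With (2), this bounds the conditional variance of a fit. It also bounds that of $\hat\beta$, because $|D_i\hat\beta|\le D_iR^2+D_i\mathrm{VIF}$.

*Step 5: the MC bound for $q$.* One has $D_iq=c_n-D_i\ell$ and $\mathbb ED_i\ell\le c_n+2\sigma_{Ti}$, where $\sigma_{Ti}$ refers to $q$. Applying (3) to $\ell$ with $r=4$ gives
$$\sum_i\mathbb E(D_iq)^4\le C\sum_i(\sigma^4_{Ti}+c_n^4).$$
The variance of $\hat\sigma^2_{Ti}$ is at most $\mathbb E(D_iq)^4/(16N)$, and the bound follows. ∎
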